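\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\hA}{\widehat{\mathbb{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pa}{{\scriptscriptstyle\parallel}}
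\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[Strict comparison with nonlocal Wentzell conditions]{Strict Comparison for Integro-Differential Hamilton--Jacobi--Bellman Equations with Nonlocal Wentzell Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The strict comparison principle of Della Corte, Fuchs, Kraaij and Nendel bounds the difference of a sub- and a supersolution by its values on the whole boundary. We remove from this bound the $C^3$ parts of the boundary that carry a nonlocal Wentzell condition. The operators are of L\'evy type, have Lipschitz couplings and admit a strict Lyapunov function. Two situations are covered. In the first, the interior operator is elliptic in the normal direction and its normal jumps have order below two. The boundary operator may then diffuse and jump along the boundary with any order. In the second, the normal noise degenerates at the boundary in a prescribed way or depends only on the normal variable. The boundary operator must then be oblique and free of diffusion, and its jumps must pass an integral test that includes order one. The test is sharp: for every law of jump sizes that fails it, comparison fails for a three-dimensional problem with Lipschitz coefficients.
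\end{abstract}

\maketitle

\section{Introduction}

We study the comparison principle for the boundary value problem
\begin{equation}\label{eq:bvp}
\begin{cases}
\bH f(x)=0, & x\in \mathring E,\\
\bG f(x)=0, & x\in\Gamma,
\end{cases}
\end{equation}
where $E\subseteq\R^q$ and $\Gamma$ is a relatively open part of $\partial E$. Both $\bH$ and $\bG$ are Hamilton--Jacobi--Bellman (HJB) operators, that is, suprema over a control $\theta$ of expressions
\begin{multline}\label{eq:operator}
\bL_\theta f(x)=\frac12\Tr\big(\Sigma_\theta\Sigma_\theta^T(x)D^2f(x)\big)+\cB_\theta(x,\nabla f(x))-\lambda f(x)-\cI(x,\theta)\\
+\int\big[f(x+z)-f(x)-\chi(z)\ip{z}{\nabla f(x)}\big]\,\mu_{\theta,x}(\mathrm dz).
\end{multline}
On $\Gamma$, the controlled process may thus be reflected, diffuse along the boundary, and jump along it or into the interior. Such boundary conditions go back to Wentzell \cite{Ve59}. We understand them in the relaxed viscosity sense.

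Our starting point is the theorem of Della Corte, Fuchs, Kraaij and Nendel \cite[Theorem 3.15]{DFKN25}. For a subsolution $u$, a supersolution $v$, a compact set $K$ and small $\eps>0$, it gives
\begin{equation}\label{eq:old}
\sup_K\,(u-v)\le \eps C+\sup_{\widetilde K}\,(u-v)
\end{equation}
with a compact set $\widetilde K\subseteq\partial E$. The boundary operator plays no role in this estimate. To deduce uniqueness one must know that $u\le v$ on all of $\partial E$, and a Wentzell condition does not supply this information.

Our main result, Theorem \ref{th:main}, gives \eqref{eq:old} with
\[
\widetilde K\subseteq\partial E\setminus\Gamma .
\]
In the presence of a discount, $u-v$ is replaced by its positive part on the right. We assume Lipschitz couplings and a strict Lyapunov function for $\bH$ and $\bG$. Near $\Gamma$, we assume that the boundary is $C^3$, that the first-order terms are Lipschitz in the gradient, and that $\bG$ is of first order in the normal direction. Each point of $\Gamma$ must be of one of two types.
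\begin{itemize}
\item[(N)] $\bH$ is elliptic in the normal direction, and its normal jumps have order below two. Then $\bG$ may contain a degenerate tangential diffusion and tangential jumps of any order.
\item[(D)] The normal noise of $\bH$ either degenerates at the boundary as in \eqref{eq:tame1}--\eqref{eq:tame2} or depends only on the normal variable. The operator $\bG$ is oblique and has no diffusion, its inward jumps are uniformly integrable, and its jump measures $\mu^\partial$ satisfy
\begin{equation}\label{eq:test}
\int_0\frac{\mathrm dr}{rA(r)}=\infty,\qquad A(r)=1+\sup_{\theta,x}\int_{|z|\le r_0}\Big(|z|\wedge\frac{|z|^2}{r}\Big)\,\mu^\partial_{\theta,x}(\mathrm dz).
\end{equation}
\end{itemize}
In case (D), the normal drift is controlled and may vanish or change sign. Condition \eqref{eq:test} holds for stable-like boundary jumps of order at most one. Theorem \ref{th:sharp} shows that it is exact: for every law of jump sizes violating it, there is a problem in $\R^3$ that satisfies all other hypotheses and for which comparison fails. The integral in \eqref{eq:test} is the one in Grey's extinction criterion for continuous-state branching processes \cite{Gr74}.

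Comparison for local first-order boundary operators is classical, see \cite{Is91,Ba99,CIL92} and, for corners, \cite{DI90}. Barles, Georgelin and Jakobsen \cite{BGJ14} treat nonlocal equations with oblique derivative conditions imposed on the complement of the domain. The closest work is that of Barles and Chasseigne \cite{BC24}. They prove comparison for local equations with local second-order boundary conditions, assuming either strong ellipticity in the normal direction or, for first-order equations, normal coercivity. Their proof adapts the twin blow-up method of Forcadel, Imbert and Monneau \cite{FIM24} and ideas of Lions and Souganidis \cite{LS17}. For HJB operators, case (N) adds jumps to both operators in their elliptic result. Case (D) needs neither ellipticity nor coercivity. We do not recover their results for non-convex or coercive Hamiltonians. A uniqueness theorem for a particular problem with a nonlocal boundary term, arising in the control of sub-diffusions, is given in \cite{Sub26}. We know of no earlier comparison principle for degenerate HJB equations with L\'evy operators along the boundary.

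Several tools are borrowed. The convex combination with a Lyapunov function and the coupling of operators come from \cite{DFKN24,DFKN25}, and the coupling of L\'evy measures from \cite{GMS19}. Lemma \ref{lem:opt} is a nonlocal Crandall--Ishii lemma in the manner of \cite{JK06,BI08,DFKN24}. Concave penalizations are due to Ishii and Lions \cite{IL90}. As in \cite{BC24}, case (N) first moves both optimizers to the boundary.

The remaining steps are different. In case (N), the usual device of dividing the equation by the normal diffusivity is unavailable, since it destroys the Lipschitz coupling of the jumps. We use a boundary layer instead, and we absorb its logarithmic loss by selecting the scale of the penalization. An almost-everywhere expansion at the boundary, Lemma \ref{lem:alex}, replaces the blow-up. In case (D), the normal slope that neutralizes $\bG$ depends on the nonlocal term of the unknown function. We find it by a connectedness argument in a family of tilted penalizations.

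Section \ref{sec:prelim} fixes the setting and Section \ref{sec:main} states the results. Section \ref{sec:appl} treats parabolic problems and a domain with a corner, and proves sharpness. Optimizers and test functions are constructed in Section \ref{sec:opt}, and Section \ref{sec:proof} proves the main theorem.

\section{Preliminaries and general setting}\label{sec:prelim}

\subsection{Notation}

Let $q\ge2$ and let $E\subseteq\R^q$ be locally closed, that is, the intersection of an open and a closed set. We write $\mathring E$ for its interior and put $\partial E=E\setminus\mathring E$. We fix a relatively open set $\Gamma\subseteq\partial E$ and put $\partial_0E=\partial E\setminus\Gamma$.

The space $C_c^\infty$ consists of the smooth functions on Euclidean space that are constant outside a compact set. The cut-off $\chi\colon\R^q\to[0,1]$ is smooth, has compact support and equals $1$ on the closed unit ball. A modulus is a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. For a number or vector $b$ and $a>0$, let
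\[
[b]_a=|b|\wedge\frac{|b|^2}{a},\qquad [b]_0=|b| .
\]
This is nonincreasing in $a$, and $[b+b']_a\le4([b]_a+[b']_a)$.

We write $(p,X)\in J^+u(x)$ if $u(x+h)\le u(x)+\ip ph+\frac12\ip{Xh}h+o(|h|^2)$ as $h\to0$ with $x+h\in E$. We put $J^-v(x)=-J^+(-v)(x)$.

\subsection{Operators}

A \emph{coupling} of two measures on $\R^q\setminus\{0\}$ is a measure on $\R^{2q}\setminus\{0\}$ whose marginals agree with them away from the origin.

\begin{definition}[HJB operator]\label{def:op}
Let $S\subseteq E$. An \emph{HJB operator on $S$} is given by $\bL f=\sup_{\theta\in\Theta}\bL_\theta f$ with $\bL_\theta$ as in \eqref{eq:operator}. Here $\Theta$ is a compact metric space, $\lambda\ge0$, and $\mu_{\theta,x}$ is a Borel measure on $(E-x)\setminus\{0\}$. For each compact $K\subseteq S$, we require a constant $C$ and a modulus $\omega$ such that the following hold for $\theta\in\Theta$ and $x,y\in K$.
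\begin{enumerate}[(a)]
\item $|\Sigma_\theta(x)|\le C$ and $|\Sigma_\theta(x)-\Sigma_\theta(y)|\le C|x-y|$.
\item $\int(|z|^2\wedge1)\dd\mu_{\theta,x}\le C$, and there is a coupling $\pi_{\theta,x,y}$ of $\mu_{\theta,x}$ and $\mu_{\theta,y}$ with
\[
\int\big(|z-z'|^2\wedge1\big)\,\pi_{\theta,x,y}(\mathrm dz,\mathrm dz')\le C|x-y|^2 .
\]
\item $\cB_\theta(x,p)$ is continuous in $(\theta,x,p)$ and convex in $p$. For $\alpha>1$,
\[
\cB_\theta(x,\alpha(x-y))-\cB_\theta(y,\alpha(x-y))\le\omega\big(\alpha|x-y|^2+|x-y|\big).
\]
\item $\cI\colon S\times\Theta\to(-\infty,\infty]$ is lower semicontinuous and not identically infinite, and $\cI(y,\theta)\le\cI(x,\theta)+\omega(|x-y|)$.
\item $\theta\mapsto\bL_\theta g(x)$ is upper semicontinuous for every $g\in C_c^\infty$.
\end{enumerate}
\end{definition}

Throughout, $\bH$ is an HJB operator on $\mathring E\cup\Gamma$ and $\bG$ is an HJB operator on $\Gamma$. The data of $\bG$ carry the superscript $\partial$. For a bounded Borel function $u$, we write $\bL_\theta[u](x,p,X)$ for the right-hand side of \eqref{eq:operator} with $f,\nabla f(x),D^2f(x)$ replaced by $u,p,X$. If $(p,X)\in J^+u(x)$, the integral is defined in $[-\infty,\infty)$, and symmetrically for $J^-$. If $\cI(x,\theta)=\infty$, the value is $-\infty$.

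\subsection{Viscosity solutions}

A \emph{containment function} is a function $V\colon E\to\R$ that is $C^2$ on a neighborhood of $E$ and has compact sublevel sets in $E$. We also require $V(x+\cdot)$ to be integrable for $\mu_{\theta,x}$ and $\mu^\partial_{\theta,x}$ outside each neighborhood of $0$. We write $u\in o(V)$ if, for each $\delta>0$, we have $|u|\le\delta V$ outside a compact subset of $E$.

\begin{definition}\label{def:visc}
Fix a containment function $V$.
\begin{enumerate}[(a)]
\item A locally bounded, upper semicontinuous $u\colon E\to\R$ is a \emph{subsolution} of \eqref{eq:bvp} if the following holds. Let $f=g+\eps V$ with $g\in C_c^\infty$ and $\eps\in(0,1)$. Suppose that $u\le f$ on $E$, with equality exactly at one point $x\in\mathring E\cup\Gamma$. Then $\bH f(x)\ge0$, or $x\in\Gamma$ and $\bG f(x)\ge0$.
\item A locally bounded, lower semicontinuous $v\colon E\to\R$ is a \emph{supersolution} if the same holds with $f=g-\eps V$ and all inequalities reversed.
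\end{enumerate}
\end{definition}

Nothing is imposed on $\partial_0E$. Sub- and supersolutions for any larger class of test functions are also sub- and supersolutions in this sense.

\section{Setup and main results}\label{sec:main}

\subsection{Admissible boundary points}

Let $x_0\in\Gamma$. Suppose that $x_0$ has a neighborhood $O$ such that $\partial E\cap O\subseteq\Gamma$ and $E\cap O=\{\rho\ge0\}\cap O$, where $\rho\in C^3(\R^q)$ and $\nabla\rho(x_0)\neq0$. The normal components of the diffusion and of the jumps from $x$ and $y$ are
\[
\sigma_\theta(x)=\Sigma_\theta(x)^T\nabla\rho(x),\qquad z_\rho=\rho(x+z)-\rho(x),\qquad z'_\rho=\rho(y+z')-\rho(y).
\]
We call $\bG$ \emph{oblique} if there is $c_0>0$ such that, for $x\in\Gamma\cap O$, $t\ge0$ and all $\theta,p$,
\begin{equation}\label{eq:oblique}
\cB^\partial_\theta(x,p+t\nabla\rho)-\cB^\partial_\theta(x,p)+\frac t2\Tr\big(\Sigma^\partial_\theta(\Sigma^{\partial}_\theta)^TD^2\rho\big)-t\int\chi(z)\ip z{\nabla\rho}\dd\mu^\partial_{\theta,x}\ge c_0t .
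\end{equation}
In other words, $\bG_\theta[u](x,p,X)$ increases by at least $c_0t$ when $t(\nabla\rho,D^2\rho)$ is added to $(p,X)$.

In the next definition, the integrals are restricted to $|z|,|z'|\le r_0$. All bounds are uniform in $\theta$ and in $x,y\in E\cap O$ for $\bH$, or $x,y\in\Gamma\cap O$ for $\bG$.

\begin{definition}\label{def:adm}
The point $x_0$ is \emph{admissible} if there are $O$ and $\rho$ as above and constants $C,c_0,r_0>0$ such that (W) holds together with (N) or (D).
\begin{enumerate}
\item[(W)] For both operators, $|\cB_\theta(x,p)-\cB_\theta(y,p')|\le C|p-p'|+C|x-y|(1+|p|)$. Moreover,
\[
\sigma^\partial_\theta=0,\qquad \int|z_\rho|\dd\mu^\partial_{\theta,x}\le C,\qquad \int|z_\rho-z'_\rho|\dd\pi^\partial_{\theta,x,y}\le C|x-y| .
\]
\item[(N)] $|\sigma_\theta(x)|^2\ge2c_0$, and $\int|z_\rho|^\beta\dd\mu_{\theta,x}\le C$ for some $\beta\in(1,2)$.
\item[(D)] The following three conditions hold.
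\begin{enumerate}
\item[(D1)] There is $\iota\in\{0,1\}$ such that, with $a=|\rho(x)-\rho(y)|+\iota|x-y|(\rho(x)+\rho(y))$,
\begin{align}
|\sigma_\theta(x)-\sigma_\theta(y)|^2&\le Ca|x-y|, & \int[z_\rho-z'_\rho]_a\dd\pi_{\theta,x,y}&\le C|x-y|,\label{eq:tame1}\\
\iota|\sigma_\theta(x)|^2&\le C\rho(x), & \iota\int[z_\rho]_{\rho(x)}\dd\mu_{\theta,x}&\le C.\label{eq:tame2}
\end{align}
\item[(D2)] $\bG$ is oblique, $\Sigma^\partial=0$, and $\sup_{\theta,x}\int_{|z|\le r}|z_\rho|\dd\mu^\partial_{\theta,x}\to0$ as $r\to0$.
\item[(D3)] The integral test \eqref{eq:test} holds.
\end{enumerate}
\end{enumerate}
\end{definition}

\subsection{Comparison principle}

For $\eps\in(0,\frac12]$, put
\[
w_\eps=\frac{u-\eps V}{1-\eps}-\frac{v+\eps V}{1+\eps}.
\]

\begin{theorem}[Strict comparison principle]\label{th:main}
Let $\bH$ and $\bG$ be HJB operators, and let every point of $\Gamma$ be admissible. Let the containment function $V$ be a strict Lyapunov function: $\bH V$ and $\bG V$ have negative suprema on every compact subset of $\mathring E\cup\Gamma$ and of $\Gamma$, respectively. Let $u,v\in o(V)$ be a sub- and a supersolution of \eqref{eq:bvp}, and let $\eps\in(0,\frac12]$.
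\begin{enumerate}[(a)]
\item If $\max_Ew_\eps>0$, then every maximizer of $w_\eps$ lies in $\partial_0E$.
\item For every nonempty compact $K\subseteq E$,
\begin{equation}\label{eq:main}
\sup_K\,(u-v)\le\eps C_K+\sup_{\widetilde K}\,(u-v)^+ ,
\end{equation}
where $\widetilde K=\{z\in\partial_0E: w_\eps(z)\ge\sup_Kw_\eps\}$ is compact, $\sup\emptyset=0$, and
\[
C_K=2\sup_K\big[(V-u)^++(V-v)^+\big]+2\sup_E\big[(u-V)^++(v-V)^+\big]<\infty .
\]
\end{enumerate}
In particular, $u\le v$ on $\partial_0E$ implies $u\le v$ on $E$. If $\lambda=\lambda^\partial=0$, then $\widetilde K\neq\emptyset$, and \eqref{eq:main} holds with $u-v$ in place of $(u-v)^+$.
\end{theorem}

To state the converse, let $\nu$ be a measure on $(0,1]$ with $\int s^2\,\nu(\mathrm ds)<\infty$. Put $A_\nu(r)=1+\int[s]_r\,\nu(\mathrm ds)$. On the bottom of the cylinder $E=\{(x_\pa,x_3)\in\R^3:|x_\pa|\le2,\ 0\le x_3\le1\}$, consider for $|x_\pa|<1$ the operator
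\[
\bG_\nu f(x)=\partial_3f(x)+\sup_{|e|=1,\ e_3=0}\int\big[f(x+se)-f(x)-s\ip e{\nabla f(x)}\big]\,\nu(\mathrm ds).
\]
It satisfies its part of (W) and (D2), and (D3) reads $\int_0\mathrm dr/(rA_\nu(r))=\infty$.

\begin{theorem}[Sharpness of the integral test]\label{th:sharp}
Suppose that $\int_0\mathrm dr/(rA_\nu(r))<\infty$. Then there are $\kappa>0$ and $r_1\in(0,1)$ with the following property. For
\[
\bH f=-\kappa|x_\pa|\,\partial_3f-f-1,\qquad \bG=\bG_\nu,\qquad \Gamma=\{|x_\pa|<r_1,\ x_3=0\},
\]
all hypotheses of Theorem \ref{th:main} except \textup{(D3)} hold. Yet there are a bounded subsolution $u$ and a bounded supersolution $v$ with $u\le v$ on $\partial_0E$ and $u(0)>v(0)$.
\end{theorem}

\subsection{Comments on the assumptions}

\begin{remark}
For $\Gamma=\emptyset$, Theorem \ref{th:main} gives the strict comparison principle of \cite{DFKN25} for operators \eqref{eq:operator} with Lipschitz couplings, without product structure or exterior sphere condition on $E$. If $V_1,V_2$ are the two Lyapunov functions used there, convexity shows that $V=(1-\kappa)V_1+\kappa V_2$ is a strict one for small $\kappa$. The theorem in \cite{DFKN25} is formulated for abstract operators, general doubling penalizations and semiconcave $V_i$. We work with operators \eqref{eq:operator}, quadratic couplings and $V\in C^2$, as in the applications given there.
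\end{remark}

\begin{remark}\label{rem:examples}
Condition (D1) holds with $\iota=1$ if $\sigma_\theta$ is $\rho$ times a bounded Lipschitz function, uniformly in $\theta$, and the jumps of $\bH$ satisfy the two integral bounds in (W). It holds with $\iota=0$ if
\[
|\sigma_\theta(x)-\sigma_\theta(y)|^2+\int|z_\rho-z'_\rho|^2\dd\pi_{\theta,x,y}\le C|\rho(x)-\rho(y)|^2 .
\]
In the latter case, some controls may be elliptic in the normal direction while others are not.

If the boundary jumps have a density bounded by $C|z|^{-(q-1)-\gamma}$ with respect to surface measure, then $A$ is bounded for $\gamma<1$ and $A(r)=O(\log(1/r))$ for $\gamma=1$. In both cases (D3) holds. It fails for $\gamma$-stable jumps with $\gamma>1$.
\end{remark}

\begin{remark}
Corners, and points satisfying neither (N) nor (D), remain in $\partial_0E$. We do not know whether (D1) can be dropped when (D2) and (D3) hold.
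\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Parabolic equations}

Let $\overline D=\{\rho\ge0\}$ be compact, with $\rho\in C^3$ and $\nabla\rho\ne0$ on $\partial D$. Let $\bH_0$ and $\bG_0$ be HJB operators on $\overline D$ and $\partial D$. Suppose that every point of $\partial D$ is admissible and that $\bG_0$ satisfies \eqref{eq:oblique} on $\partial D$. Let $\varsigma\ge0$ be a Lipschitz function on $\partial D$, the stickiness. Consider
\[
\partial_tf+\bH_0f=0\quad\text{in }(0,T)\times D,\qquad \varsigma\,\partial_tf+\bG_0f=0\quad\text{on }(0,T)\times\partial D .
\]

\begin{corollary}
Bounded sub- and supersolutions on $(0,T]\times\overline D$, for the containment function in the proof below, satisfy $\sup(u-v)\le\sup_{\{T\}\times\overline D}(u-v)^+$.
\end{corollary}

\begin{proof}
Take $E=(0,T]\times\overline D$ and $\Gamma=(0,T)\times\partial D$, so that $\partial_0E=\{T\}\times\overline D$. Time derivatives are tangential drifts and do not affect admissibility. Let
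\[
V(t,x)=t^{-1}+C_2(T-t)-C_1\rho(x).
\]
Since $\rho$ vanishes on $\partial D$ and is nonnegative on $\overline D$, \eqref{eq:oblique} gives $\bG V\le C-c_0C_1$. This is negative for large $C_1$. Then $\bH V\le\sup\bH_0(-C_1\rho)-C_2$, which is negative for large $C_2$. Apply Theorem \ref{th:main}.
\end{proof}

\subsection{Spaces with corners}

Let $E=[0,\infty)^2$, $\Gamma=\partial E\setminus\{0\}$ and $V_0=\log(1+|x|^2)$.

\begin{corollary}
Suppose that all points of $\Gamma$ are admissible, that $\lambda,\lambda^\partial>0$, and that $\bH V_0$ and $\bG V_0$ are defined and bounded above. Then sub- and supersolutions in $o(V_0)$ satisfy
\[
\sup_E\,(u-v)\le(u(0)-v(0))^+ .
\]
\end{corollary}

\begin{proof}
The function $V_0+C$ is a strict Lyapunov function for large $C$.
\end{proof}

An estimate of this kind is stated in \cite[Section 4.2]{DFKN25}, where \eqref{eq:old} is applied a second time on each edge. That step needs the restrictions of $u$ and $v$ to be sub- and supersolutions of an equation on the edge. The relaxed boundary condition does not provide this, and $\bG$ contains a normal derivative. The corollary does not use such a step.

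\subsection{Proof of Theorem \ref{th:sharp}}

Write $A=A_\nu$. This function is continuous and nonincreasing. It is unbounded because the integral converges, so we can choose $r_1\in(0,1)$ with $A\ge2$ on $(0,r_1]$. Let
\[
\psi(r)=\int_0^r\frac{\mathrm d\tau}{\tau A(\tau)},\qquad \kappa=8(1+\psi(2)).
\]
Conditions (W) and (D1) are immediate, and $V=-\eta x_3$ is a strict Lyapunov function for small $\eta>0$. Define
\[
u(x)=\max\Big\{\psi(|x_\pa|)-\frac{x_3}{8|x_\pa|},\,-1\Big\}\quad\text{if }x_\pa\ne0,
\]
with $u(0,x_3)=-1$ for $x_3>0$ and $u(0)=0$. Let $v=\psi(2)$ on $E\setminus\{0\}$ and $v(0)=-1$. Then $u$ is upper and $v$ is lower semicontinuous. Moreover, $u\le v$ on $E\setminus\{0\}$ and $u(0)-v(0)=1$.

Let $f$ touch $v$ from below at $x$. If $x\in\mathring E$, then $\nabla f(x)=0$ and $\bH f(x)<0$. If $x\in\Gamma\setminus\{0\}$, then $f$ is maximal on $E$ at $x$, so $\bG f(x)\le0$. If $x=0$, then $\bH f(0)=0$. Thus $v$ is a supersolution.

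Let $f$ touch $u$ from above at $x$, and put $r=|x_\pa|$. Suppose that $x\in\mathring E$. If $u(x)=-1$, then $\nabla f(x)=0$ and $\bH f(x)=0$. Otherwise $\partial_3f(x)=-1/(8r)$ and $\bH f(x)\ge\kappa/8-\psi(2)-1=0$. The case $x=0$ cannot occur, because $rA(r)$ is nondecreasing and hence $\psi(r)\ge r/A(1)$ for $r\le1$.

It remains to consider $x\in\Gamma\setminus\{0\}$. There $\partial_3f(x)\ge-1/(8r)$, and the tangential gradient of $f$ is $x_\pa/(r^2A(r))$. Monotonicity of $A$ gives
\[
\psi(r')-\psi(r)\ge\frac{\log(r'/r)}{A(r)}\qquad\text{for all }r'>0 .
\]
Choose $e$ with $\ip e{x_\pa}=-r/2$, and put $t=s/r$. Then
\[
f(x+se)-f(x)-s\ip e{\nabla f(x)}\ge\frac{h(t)}{A(r)},\qquad h(t)=\frac12\log(1-t+t^2)+\frac t2 .
\]
We have $h(0)=0$ and $h'(t)=\frac{t+t^2}{2(1-t+t^2)}\ge\frac12(t\wedge1)$. Hence $h(t)\ge\frac14(t\wedge t^2)=[s]_r/(4r)$, and
\[
\bG f(x)\ge-\frac1{8r}+\frac{A(r)-1}{4rA(r)}\ge0 .
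\]
Thus $u$ is a subsolution. \qed

\section{Construction of optimizers}\label{sec:opt}

We work under the hypotheses of Theorem \ref{th:main}. In this section and in Sections \ref{sec:interior}--\ref{sec:D}, we suppose that $w_\eps$ attains a positive maximum $M$ at a point $x_0\in\mathring E\cup\Gamma$. Our aim is a contradiction.

\subsection{Reduction to strict inequalities}

\begin{lemma}\label{lem:strict}
There are $c>0$, a neighborhood $O$ of $x_0$, and bounded functions $\bar u,\bar v$ on $\R^q$ with the following properties. The functions $\bar u$ and $-\bar v$ are upper semicontinuous and constant outside a compact set. The difference $\bar u-\bar v$ has maximum $M$, attained only at $x_0$. For $x\in E\cap O$:
\begin{enumerate}
\item[\textup{(S$+$)}] If $(p,X)\in J^+\bar u(x)$, then $\bH_\theta[\bar u](x,p,X)\ge c$ for some $\theta$, or $x\in\Gamma$ and $\bG_\theta[\bar u](x,p,X)\ge c$ for some $\theta$.
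\item[\textup{(S$-$)}] If $(p,X)\in J^-\bar v(x)$, then $\bH_\theta[\bar v](x,p,X)\le-c$ for all $\theta$, or $x\in\Gamma$ and $\bG_\theta[\bar v](x,p,X)\le-c$ for all $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $O$ such that $E\cap\overline O$ is a compact subset of $\mathring E\cup\Gamma$. Add to $V$ a small multiple of a nonnegative function in $C_c^\infty$ that vanishes only at $x_0$. This leaves the test functions unchanged and makes $x_0$ the only maximizer of $w_\eps$. If the multiple is small, there is $c>0$ with $\eps\bH V\le-4c$ on $E\cap O$ and $\eps\bG V\le-4c$ on $\Gamma\cap O$.

On $E$, let
\[
\bar u=\frac{u-\eps V}{1-\eps}\vee(-R),\qquad \bar v=\frac{v+\eps V}{1+\eps}\wedge R .
\]
Outside $E$, let $\bar u=-R$ and $\bar v=R$. Since $u,v\in o(V)$, these functions are bounded, semicontinuous and constant outside a compact set. For large $R$, the truncation is inactive on $E\cap\overline O$, and the maximum and the maximizer are unchanged.

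Let $(p,X)\in J^+\bar u(x)$ and $\kappa>0$. By a partition of unity, there are $g_k\in C_c^\infty$ that decrease pointwise to $\bar u$, exceed $\bar u$ away from $x$, and have the $2$-jet $(\bar u(x),p,X+\kappa I)$ at $x$. The function $f_k=(1-\eps)g_k+\eps V$ touches $u$ from above exactly at $x$. By convexity, $\bL f_k\le(1-\eps)\bL g_k+\eps\bL V$ for $\bL\in\{\bH,\bG\}$. Hence, for each $k$, one of the sets
\[
\{\theta:\bH_\theta g_k(x)\ge2c\},\qquad\{\theta:\bG_\theta g_k(x)\ge2c\}
\]
is nonempty, the second being empty by convention if $x\notin\Gamma$. These sets are compact and decrease in $k$. So one of the two sequences has a common element $\theta$. Monotone convergence gives $\bL_\theta[\bar u](x,p,X+\kappa I)\ge2c$ for the corresponding operator. For small $\kappa$, this yields (S$+$).

For (S$-$), take $g_k$ increasing to $\bar v$ with $2$-jet $(\bar v(x),p,X-\kappa I)$, and let $f_k=(1+\eps)g_k-\eps V$. By convexity, $(1+\eps)\bL g_k\le\bL f_k+\eps\bL V$. For one of the two operators, $\bL g_k(x)\le-2c$ therefore holds for infinitely many $k$. Apply monotone convergence for each $\theta$.
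\end{proof}

From now on we write $u,v$ for $\bar u,\bar v$ and put $W(x,y)=u(x)-v(y)$. Semicontinuity and compactness give two standard facts.
\begin{itemize}
\item If $|x-y|\to0$ and $\liminf W(x,y)\ge M$, then $x,y\to x_0$ and $W(x,y)\to M$.
\item If $\alpha\to\infty$ and $W(x,y)-\alpha|x-y|^2\ge M-o(1)$, then in addition $\alpha|x-y|^2\to0$.
\end{itemize}

\subsection{Optimizers and the coupling estimate}

\begin{lemma}\label{lem:opt}
Let $Q\subseteq E$ be compact and convex, and let $P$ be smooth near $Q\times Q$. Let $(\bar x,\bar y)$ maximize $W-P$ on $Q\times Q$. Then there are smooth functions $P_j\to P$ in $C^2(Q\times Q)$ and maximizers $(x_j,y_j)\to(\bar x,\bar y)$ of $W-P_j$ on $Q\times Q$ with the following property. Put $p_j=\nabla_xP_j(x_j,y_j)$ and $p_j'=-\nabla_yP_j(x_j,y_j)$. There are matrices $X_j,Y_j$ such that, relative to $Q$,
\[
(p_j,X_j)\in J^+u(x_j),\qquad(p'_j,Y_j)\in J^-v(y_j),\qquad\diag(X_j,-Y_j)\le D^2P_j(x_j,y_j).
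\]
\end{lemma}

\begin{proof}
By a cut-off, a small perturbation and a diagonal argument, we may assume that $P\in C_c^\infty$ and that the maximizer is unique. Let
\[
u^j(\xi)=\max_{x\in Q}\{u(x)-j|x-\xi|^2\},\qquad v_j(\xi')=\min_{y\in Q}\{v(y)+j|y-\xi'|^2\}.
\]
By Lemma \ref{lem:jensen} and Alexandrov's theorem, there is a linear function $\phi_j$ of slope at most $1/j$ such that $u^j(\xi)-v_j(\xi')-(P+\phi_j)(\xi,\xi')$ is maximal at a point $(\xi_j,\xi_j')$ where $u^j$ and $v_j$ are twice differentiable. Let $X_j,Y_j$ be their Hessians, and let $x_j,y_j$ be the optimizers in the two convolutions. Then $(x_j,y_j)$ and $(\xi_j,\xi'_j)$ tend to $(\bar x,\bar y)$. Whenever $x_j+h\in Q$,
\[
u(x_j+h)-u(x_j)\le u^j(\xi_j+h)-u^j(\xi_j),
\]
and the reverse inequality holds for $v$. Thus $P_j=(P+\phi_j)(\cdot+\xi_j-x_j,\cdot+\xi_j'-y_j)$ has the required properties.
\end{proof}

Fix a small $r\in(0,\frac18]$ and let $Z=\{(z,z'):|z|\le r,\ |z'|\le r\}$. Constants $C$ may depend on $r$, $u$, $v$ and the data, but not on the penalization parameters.

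\begin{lemma}\label{lem:coupling}
Let $\bL\in\{\bH,\bG\}$, let $x,y\in O$ be points at which $\bL$ is defined, and let $(p,X)\in J^+u(x)$ and $(p',Y)\in J^-v(y)$. Suppose that $\bL_\theta[u](x,p,X)\ge c$ and $\bL_\theta[v](y,p',Y)\le-c$. Put
\begin{align*}
\cD(z,z')&=W(x+z,y+z')-W(x,y)-\ip pz+\ip{p'}{z'},\\
\Delta&=\frac12\Tr\big(\Sigma_\theta\Sigma_\theta^T(x)X-\Sigma_\theta\Sigma_\theta^T(y)Y\big)+\int_Z\cD\dd\pi_{\theta,x,y}.
\end{align*}
Then
\begin{equation}\label{eq:coupling}
2c\le\Delta+\cB_\theta(x,p)-\cB_\theta(y,p')+C|p-p'|+C|p||x-y|+o(1).
\end{equation}
Here $o(1)\to0$ as $|x-y|\to0$ and $W(x,y)\to M$, uniformly in the other variables. Under \textup{(W)}, the two terms with $\cB_\theta$ may be omitted.
\end{lemma}

\begin{proof}
The two assumed inequalities force $\cI(x,\theta)$ and both integrals to be finite. Subtract them and write the integrals with respect to $\pi=\pi_{\theta,x,y}$. The discount contributes $-\lambda W(x,y)\le o(1)$, and the cost contributes at most $\omega(|x-y|)$.

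It remains to bound the integral over $Z^c$, where $\pi(Z^c)\le C$. The function $m(t)=\sup_{|a-b|\le t}W(a,b)-M$ is bounded and $m(0+)=0$. With $h=|x-y|$, Chebyshev's inequality gives $\pi(|z-z'|>\sqrt h)\le Ch$. Hence
\[
\int_{Z^c}\big[W(x+z,y+z')-W(x,y)\big]\dd\pi\le C\big(|M-W(x,y)|+m(h+\sqrt h)+h\big)=o(1).
\]
The compensators differ by at most $C|p|(|z-z'|\wedge1)+C|p-p'|$. By the Cauchy--Schwarz inequality, the integral of this over $Z^c$ is at most $C|p|h+C|p-p'|$.
\end{proof}

For smooth $P$, let $\hA_\theta P(x,y)$ be the expression $\Delta$ for $\bH$ with two replacements. The function $\cD$ is replaced by the first-order Taylor remainder of $P$ at $(x,y)$. The trace is replaced by $\sum_i\ip{D^2P(x,y)\,\varsigma_i}{\varsigma_i}$, where $\varsigma_i\in\R^{2q}$ stacks the $i$-th columns of $\Sigma_\theta(x)$ and $\Sigma_\theta(y)$. Suppose that $Q$ contains all points of $E$ within distance $r$ of $x_j$ or $y_j$. Then the jets of Lemma \ref{lem:opt} satisfy, uniformly in $\theta$,
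\begin{equation}\label{eq:hatA}
\Delta\le\hA_\theta P(x_j,y_j)+C\|P_j-P\|_{C^2}.
\end{equation}
By Definition \ref{def:op}, $\hA_\theta|x-y|^2\le C|x-y|^2$.

\subsection{Flattening the boundary}

\begin{lemma}\label{lem:flat}
If $x_0\in\Gamma$, we may assume that $x_0=0$ and $\rho(x)=x_q$.
\end{lemma}

\begin{proof}
Complete $\rho$ by affine functions to a coordinate system centered at $x_0$, and cut off its nonlinear part in a small ball. This gives a $C^3$ diffeomorphism $T$ of $\R^q$, affine outside a compact set, with $T(x_0)=0$ and $T_q=\rho$ near $x_0$. Put $\tilde z=T(x+z)-T(x)$.

By the chain rule, (S$\pm$) hold for $u\circ T^{-1}$ and $v\circ T^{-1}$ with new data. The new diffusion matrix is $DT\,\Sigma_\theta$, and the new jump measures and couplings are the images under $z\mapsto\tilde z$. The new first-order term is $\cB_\theta(x,DT(x)^Tp)+\ip{b_\theta(x)}p$, where
\[
b_{\theta,i}(x)=\frac12\Tr\big(\Sigma_\theta\Sigma_\theta^TD^2T_i\big)+\int Y_i(x,z)\dd\mu_{\theta,x},\qquad Y(x,z)=\chi(\tilde z)\tilde z-\chi(z)DT(x)z .
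\]
Taylor's formula gives $|Y(x,z)|\le C(|z|^2\wedge1)$ and
\begin{align*}
|\tilde z-\tilde z'|&\le C|z-z'|+C|x-y|(|z|\wedge1),\\
|Y(x,z)-Y(y,z')|&\le C|x-y|(|z|^2\wedge1)+C(|z-z'|\wedge1)\big((|z|+|z'|)\wedge1\big).
\end{align*}
Integrating against $\pi_{\theta,x,y}$ shows that the new couplings are Lipschitz and that $b_\theta$ is bounded and Lipschitz.

Near $x_0$, we have $\tilde z_q=z_\rho$ for small $z$, and $(DT\,\Sigma_\theta)^Te_q=\sigma_\theta$. Adding $te_q$ to the new gradient corresponds to adding $t(\nabla\rho,D^2\rho)$ to the old jet. Since $T$ is bi-Lipschitz, Definition \ref{def:adm} and the bounds in Definition \ref{def:op} hold near $0$ with new constants and a smaller $r_0$.
\end{proof}

In the flat setting, we write
\[
x=(x_\pa,s),\qquad y=(y_\pa,t),\qquad w=s-t,\qquad d=s+t .
\]
We take $r\le r_0$ with $B_{10r}(0)\subseteq O$, and we put $Q_j=\{|x_\pa|\le jr,\ 0\le s\le jr\}$ and $Q=Q_4$. A jump of size at most $r$ from $Q_3$ ends in $Q$.

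Both boundary arguments use, for $\ell\in(0,1)$ and $d\ge0$, the function
\[
R_\ell(d,w)=\sqrt{\ell^2d^2+w^2}-\ell d .
\]
It is nonincreasing in $\ell$. It satisfies $0\le R_\ell\le|w|$ and, for $d>0$, $|\partial_wR_\ell|\le1$ and $-\ell\le\partial_dR_\ell\le0$. The Hessian of the Euclidean norm at $a\neq0$ is at most $I/|a|$, and
\begin{equation}\label{eq:norm}
|a+b|-|a|-\frac{\ip ab}{|a|}\le2[b]_{|a|}.
\end{equation}
Now let $P=R_\ell(\iota d+\delta,w+\gamma)$ with $\iota\in\{0,1\}$, $\delta>0$ and $\gamma\in\R$. With $\varpi=(\ell^2(\iota d+\delta)^2+(w+\gamma)^2)^{1/2}$, it follows that
\begin{multline}\label{eq:R}
\hA_\theta P\le\frac C\varpi\Big(\iota\ell^2|\sigma_\theta(x)|^2+\iota\ell^2|\sigma_\theta(y)|^2+|\sigma_\theta(x)-\sigma_\theta(y)|^2\Big)\\
+C\int_Z\Big(\iota[\ell z_q]_\varpi+\iota[\ell z_q']_\varpi+[z_q-z_q']_\varpi\Big)\dd\pi_{\theta,x,y}.
\end{multline}

\section{Proof of the strict comparison principle}\label{sec:proof}

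\subsection{Interior points}\label{sec:interior}

\begin{proposition}\label{prop:int}
The point $x_0$ does not lie in $\mathring E$.
\end{proposition}

\begin{proof}
Otherwise let $Q=\overline{B_{2r}(x_0)}\subseteq\mathring E\cap O$, and let $(\bar x,\bar y)$ maximize $W-\frac\alpha2|x-y|^2$ on $Q\times Q$. Apply Lemmas \ref{lem:opt} and \ref{lem:coupling} and \eqref{eq:hatA}, and let $j\to\infty$. Both $p_j$ and $p_j'$ tend to $\alpha(\bar x-\bar y)$, so
\[
2c\le C\alpha|\bar x-\bar y|^2+\omega\big(\alpha|\bar x-\bar y|^2+|\bar x-\bar y|\big)+o(1).
\]
The right-hand side vanishes as $\alpha\to\infty$.
\end{proof}

\subsection{Points of type (N)}\label{sec:N}

Assume that $x_0=0\in\Gamma$ satisfies (W) and (N). For large $\alpha$, $\zeta\in\R^{q-1}$ and $s\in[0,4r]$, define the tangential convolutions
\[
u^\alpha(\zeta,s)=\max_{|\xi|\le4r}\{u(\xi,s)-3\alpha|\xi-\zeta|^2\},\qquad v_\alpha(\zeta,s)=\min_{|\xi|\le4r}\{v(\xi,s)+3\alpha|\xi-\zeta|^2\}.
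\]
For $|\zeta|\le2r$, the optimizers satisfy $|\xi-\zeta|\le C/\sqrt\alpha$.

We first record a barrier inequality. Let $\alpha'\in\{\alpha,3\alpha\}$ and $|\zeta|\le4r$, and let $\varphi$ be a bounded Borel function on $[0,4r]$. Suppose that $u(\xi,s)-\alpha'|\xi-\zeta|^2-\varphi(s)$ is maximal over $Q$ at a point $x=(\xi,s)\in Q_3$ with $s>0$. Suppose also that $\varphi$ is $C^2$ near $s$, with $\varphi''(s)\le0$. Then
\begin{equation}\label{eq:barrier}
c_0|\varphi''(s)|\le C\big(\alpha+|\varphi'(s)|\big)+\sup_\theta\int_{|z|\le r}\big(\varphi(s+z_q)-\varphi(s)-\varphi'(s)z_q\big)^+\dd\mu_{\theta,x}.
\end{equation}
Indeed, apply (S$+$) with $p=(2\alpha'(\xi-\zeta),\varphi'(s))$ and $X=\diag(2\alpha'I,\varphi''(s))$. The diffusion term is at most $C\alpha-c_0|\varphi''(s)|$. The jumps with $|z|\le r$ are bounded using maximality, and all other terms are at most $C(1+|p|)$. The same statement holds for $-v$, by (S$-$) with one fixed $\theta$ of finite cost.

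\begin{lemma}[Estimates in the normal variable]\label{lem:normal}
There is $\Lambda\ge1$ such that the following holds for large $\alpha$, with $L=\Lambda\sqrt\alpha$. Let $|\zeta|\le2r$, and let $a=u^\alpha(\zeta,\cdot)$ or $a=-v_\alpha(\zeta,\cdot)$.
\begin{enumerate}[(a)]
\item $a(s)\le a(0)+Ls$ on $[0,4r]$.
\item If $0<\delta\le\alpha^{-3/(2-\beta)}$, $|N|\le L$ and $a(\delta)\le a(0)+N\delta$, then
\[
a(s)\le a(0)+(N+\alpha^{-1})s\qquad\text{on }[0,\delta].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\varphi(s)=Ls-\frac12\Lambda\alpha s^2$ for $s\le\alpha^{-1/2}$, and $\varphi=\Lambda/2$ afterwards. This function is concave and $\varphi(s)\le Ls$. Take $\Lambda\ge4(\|u\|_\infty+\|v\|_\infty)$. If $\max(a-\varphi)>a(0)$, the maximum is attained in $(0,\alpha^{-1/2})$. Then \eqref{eq:barrier} gives $c_0\Lambda\alpha\le C(\alpha+\Lambda\sqrt\alpha)$. This is false if $\Lambda>2C/c_0$ and $\alpha$ is large.

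(b) Put $\kappa=\alpha^2\delta$. Let $\varphi(s)=Ls$ for $s>\delta$, and
\[
\varphi(s)=Ns+\kappa\big((\delta-s)^{2-\beta}-\delta^{2-\beta}+\delta^{1-\beta}s\big)\qquad\text{for }s\in[0,\delta].
\]
The bracket is concave, vanishes at $0$ and $\delta$, and lies between $0$ and $\delta^{1-\beta}s$. Since $\kappa\delta^{1-\beta}\le1/\alpha$, it suffices to show that $a-\varphi\le a(0)$.

If this fails, then by (a) and the hypothesis, $a-\varphi$ is maximal at some $s\in(0,\delta)$. With $e=\delta-s$,
\[
|\varphi''(s)|=(2-\beta)(\beta-1)\kappa e^{-\beta},\qquad|\varphi'(s)|\le L+\kappa e^{1-\beta}.
\]
By concavity, the integrand in \eqref{eq:barrier} vanishes unless $z_q>e$. For $z_q>e$, it is at most $L(2\delta+z_q)+|\varphi'(s)|z_q$. By (N), this set of jumps has mass at most $Ce^{-\beta}$, and the integral of $z_q$ over it is at most $Ce^{1-\beta}$. Since $L\le\alpha$ and $1\le e^{1-\beta}\le\delta e^{-\beta}$, inequality \eqref{eq:barrier} gives
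\[
\kappa e^{-\beta}\le C\big(\alpha\delta+\kappa\delta^{2-\beta}\big)e^{-\beta}\le C\alpha^{-1}\kappa e^{-\beta}.
\]
This is false for large $\alpha$.
\end{proof}

Put
\[
F(\zeta,\zeta',s,t)=u^\alpha(\zeta,s)-v_\alpha(\zeta',t)-3\alpha|\zeta-\zeta'|^2 .
\]
Trisecting the segment from $x_\pa$ to $y_\pa$ shows that
\begin{equation}\label{eq:trisect}
\max_{\zeta,\zeta'}F(\zeta,\zeta',s,t)=\max_{|x_\pa|,|y_\pa|\le4r}\big\{W(x,y)-\alpha|x_\pa-y_\pa|^2\big\}.
\end{equation}
Let $M_\alpha\ge M$ be this value for $s=t=0$.

\begin{lemma}[Reduction to the boundary]\label{lem:bulk}
There are sequences $\alpha\to\infty$, $\eta\to0$ and $\delta>0$, with $\eta\ge1/\alpha$ and $\delta\le\alpha^{-3/(2-\beta)}$, such that
\[
F(\zeta,\zeta',s,t)\le M_\alpha+C\sqrt\alpha\,|s-t|+\eta(s+t+\delta)
\]
for all $\zeta,\zeta'$ and all $s,t\in[0,4r]$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the scale.} For large $n$, let
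\[
g_n=\max_{Q\times Q}\{W-4^n|x-y|^2\}-M,\qquad\vartheta^2=\frac{2g_n}n+\frac1{n^2},\qquad\delta=16^{-3n/(2-\beta)},\qquad\delta_0=16^{-n}\delta .
\]
Then $g_n\to0$ and $n\vartheta^2\to0$. With constants $\Lambda_1,\Lambda_2$ to be fixed below, define
\[
f(\tau)=\int_0^\tau\big(1-(h/2)^{2-\beta}\big)^+\dd h,\qquad\Psi(d)=\Lambda_2\vartheta^2\int_0^d\log\frac2{h+\delta_0}\dd h .
\]
Both functions are concave and nondecreasing on the relevant ranges, and $f(\tau)\le\tau$. Moreover, $\Psi'(0)=O(n\vartheta^2)\to0$. For $n\le k\le2n$, put $\alpha_k=4^k$, $\ell_k=\vartheta2^{-k}$ and
\[
P_k=\alpha_k|x-y|^2+\Lambda_1\vartheta^2\min\Big\{f\Big(\frac{|w|}{\ell_k}\Big),\ \frac2{\ell_k}R_{\ell_k}(d+\delta_0,w)\Big\}+\Psi(d).
\]
The numbers $m_k=\max_{Q\times Q}(W-P_k)$ lie in $[M,M+g_n]$. Hence $m_{k-1}-m_k\le g_n/n$ for some $k\in(n,2n]$. Fix this $k$, write $\alpha=\alpha_k$ and $\ell=\ell_k$, and note that $\alpha\ell^2=\vartheta^2$.

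Let $(x,y)$ maximize $W-P_k$. Both entries of the minimum increase with $k$, so $P_k-P_{k-1}\ge\frac34\alpha|x-y|^2$. It follows that $\frac34\alpha|x-y|^2\le g_n/n$, and therefore $|x-y|<\ell$. In particular, $x,y\to0$ and $W(x,y)\to M$ as $n\to\infty$. The pair $(x,y)$ remains a maximizer if the minimum is replaced by an entry that attains it at $(x,y)$.

\emph{Step 2: the first entry does not attain the minimum if $w\ne0$.} Suppose that it does, with $w>0$. The case $w<0$ is the same, with $-v$ in place of $u$. We have $s>0$. Freeze $y$ and apply \eqref{eq:barrier} to
\[
\varphi(s)=\alpha(s-t)^2+\Lambda_1\vartheta^2f(|s-t|/\ell)+\Psi(s+t).
\]
Put $\tau=w/\ell\in(0,1)$ and $c_\beta=(2-\beta)2^{\beta-2}$. If $c_\beta\Lambda_1\ge4$, then $\varphi''(s)\le-\frac12c_\beta\Lambda_1\alpha\tau^{1-\beta}$. Also $|\varphi'(s)|=o(\alpha)$. By concavity of $f$ and $\Psi$, the integrand in \eqref{eq:barrier} is at most
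\[
\alpha z_q^2+2\Lambda_1\alpha\ell\,|z_q|\mathbf 1_{\{|z_q|>w\}}.
\]
By (N), its integral is at most $C\alpha+C\Lambda_1\alpha\ell^{2-\beta}\tau^{1-\beta}$. Dividing by $\alpha\tau^{1-\beta}\ge\alpha$, we get $\frac12c_0c_\beta\Lambda_1\le C+o(1)$. We fix $\Lambda_1$ so large that this fails for large $n$.

\emph{Step 3: $d\le\delta_0$.} By Step 2, the second entry attains the minimum. Thus $2R_\ell(d+\delta_0,w)\le|w|$, which implies $|w|\le\frac43\ell(d+\delta_0)$. Suppose that $d>\delta_0$. Then $|w|<d$, so $x,y\in\mathring E$. Apply Lemma \ref{lem:opt} to
\[
P=\alpha|x-y|^2+2\Lambda_1\alpha\ell\,R_\ell(d+\delta_0,w)+\Psi(d).
\]
For large $j$, the points $x_j,y_j$ are interior and $|x_j-y_j|<\ell$. We estimate at these points.

In \eqref{eq:R}, use $[b]_\varpi\le|b|^2/\varpi$ and $\varpi\ge\ell(d+\delta_0)$. This gives $\hA_\theta R_\ell\le C\ell/(d+\delta_0)$. Since $\Psi$ is concave and $|\sigma_\theta(x_j)+\sigma_\theta(y_j)|^2\ge2c_0$ for large $n$, we have $\hA_\theta\Psi\le-c_0\Lambda_2\vartheta^2/(d+\delta_0)$. Furthermore, up to errors that vanish as $j\to\infty$,
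\[
|p_j-p_j'|\le4\Lambda_1\vartheta^2+2\Psi'(0),\qquad|p_j||x_j-y_j|\le C\Lambda_1\vartheta^2+\Psi'(0).
\]
Lemma \ref{lem:coupling} and \eqref{eq:hatA} now give
\[
2c\le(C\Lambda_1-c_0\Lambda_2)\frac{\vartheta^2}{d+\delta_0}+o(1).
\]
With $\Lambda_2=C\Lambda_1/c_0$, this is false for large $n$.

\emph{Step 4: conclusion.} Let $\zeta,\zeta'$ trisect the segment from $x_\pa$ to $y_\pa$. By Step 3 and Lemma \ref{lem:normal}(a),
\[
m_k\le F(\zeta,\zeta',s,t)\le M_\alpha+L\delta_0\le M_\alpha+\Lambda\alpha^{-1/2}\delta .
\]
Put $\eta=\Psi'(0)+\Lambda\alpha^{-1/2}$. The inequality $W\le m_k+P_k$ on $Q\times Q$ and \eqref{eq:trisect} give, for all arguments,
\[
F-M_\alpha\le\alpha w^2+\Lambda_1\vartheta\sqrt\alpha\,|w|+\eta(d+\delta).
\]
Since also $F-M_\alpha\le C$, we may replace $\alpha w^2$ by $C\sqrt\alpha\,|w|$.
\end{proof}

\begin{proposition}\label{prop:N}
The point $x_0$ is not an admissible point of type \textup{(N)}.
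\end{proposition}

\begin{proof}
Take $\alpha,\eta,\delta$ from Lemma \ref{lem:bulk}. Below, $o(1)$ refers to $\alpha\to\infty$.

\emph{Step 1: a generic optimizer.} The function $F_0=F(\cdot,\cdot,0,0)$ is semiconvex and decays quadratically. By Lemma \ref{lem:jensen}, there is an affine function $\phi\ge F_0$ with arbitrarily small slope that touches $F_0$ at a point $(\bar\zeta,\bar\zeta')$ with the following property. The conclusion of Lemma \ref{lem:alex} holds for $u^\alpha$ at $\bar\zeta$ and for $-v_\alpha$ at $\bar\zeta'$. We choose the slope smaller than $\eta$, and so small that $F_0(\bar\zeta,\bar\zeta')\ge M_\alpha-\eta\delta$ and $|\phi-M_\alpha|\le\eta\delta$ for $|\zeta|,|\zeta'|\le2r$.

Let $\bar x,\bar y\in\Gamma$ be optimizers in $u^\alpha(\bar\zeta,0)$ and $v_\alpha(\bar\zeta',0)$. Then $W(\bar x,\bar y)-\alpha|\bar x-\bar y|^2\ge M-o(1)$. Hence
\begin{equation}\label{eq:Nconv}
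\alpha|\bar x-\bar y|^2\to0,\qquad W(\bar x,\bar y)\to M,\qquad\bar x,\bar y,\bar\zeta,\bar\zeta'\to0 .
\end{equation}

\emph{Step 2: an exact inequality.} We claim that, for $|\zeta|,|\zeta'|\le2r$ and $s,t\in[0,4r]$,
\begin{equation}\label{eq:exact}
F(\zeta,\zeta',s,t)\le\phi(\zeta,\zeta')+C\sqrt\alpha\,|w|+3\eta d .
\end{equation}
Lemma \ref{lem:bulk} gives $F\le\phi+C\sqrt\alpha\,|w|+\eta(d+2\delta)$, which settles the case $d\ge\delta$. For $d<\delta$, put $e=(\phi-F_0)(\zeta,\zeta')\ge0$ and
\[
N_1=\frac{u^\alpha(\zeta,\delta)-u^\alpha(\zeta,0)}\delta\vee(-L),\qquad N_2=\frac{v_\alpha(\zeta',\delta)-v_\alpha(\zeta',0)}\delta\wedge L .
\]
By Lemma \ref{lem:normal}, $|N_1|,|N_2|\le L$ and, for $s,t\in[0,\delta]$,
\begin{equation}\label{eq:chords}
u^\alpha(\zeta,s)\le u^\alpha(\zeta,0)+(N_1+\eta)s,\qquad v_\alpha(\zeta',t)\ge v_\alpha(\zeta',0)+(N_2-\eta)t .
\end{equation}
We also have
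\begin{equation}\label{eq:slopes}
N_1-N_2\le e/\delta+4\eta .
\end{equation}
Indeed, if one of the truncations is active, the left-hand side is nonpositive. Otherwise it equals $(F(\zeta,\zeta',\delta,\delta)-F_0(\zeta,\zeta'))/\delta$, and $F(\zeta,\zeta',\delta,\delta)\le\phi+4\eta\delta$. Consequently,
\[
F-\phi\le-e+(N_1-N_2)(s\wedge t)+L|w|+\eta d\le L|w|+3\eta d .
\]

\emph{Step 3: the boundary operator is active.} Take $N_1,N_2$ at $(\bar\zeta,\bar\zeta')$, where $e=0$. Let $(p_\pa,X_0)$ and $(p'_\pa,Y_0)$ be the first two derivatives of $u^\alpha(\cdot,0)$ at $\bar\zeta$ and of $v_\alpha(\cdot,0)$ at $\bar\zeta'$. Put
\[
p=(p_\pa,N_1+6\eta),\qquad p'=(p'_\pa,N_1-6\eta).
\]
Then $|p|\le C\sqrt\alpha$ and $|p-p'|=o(1)$. For $|z|\le r$ with $z_q\ge0$,
\begin{equation}\label{eq:shift}
u(\bar x+z)-u(\bar x)\le u^\alpha(\bar\zeta+z_\pa,z_q)-u^\alpha(\bar\zeta,0),
\end{equation}
and the reverse inequality holds for $v$ and $v_\alpha$. By \eqref{eq:chords}, \eqref{eq:slopes} and Lemma \ref{lem:alex}, for every $R>0$,
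\[
\big(p,\diag(X_0,-R)\big)\in J^+u(\bar x),\qquad\big(p',\diag(Y_0,R)\big)\in J^-v(\bar y).
\]
Here the slack in the normal slopes absorbs the terms $Rs^2/2$ and $Rt^2/2$.

As $R\to\infty$, condition (N) shows that $\bH_\theta[u]\to-\infty$ at the first jet, uniformly in $\theta$. Likewise, $\bH_\theta[v]\to+\infty$ at the second jet for any $\theta$ of finite cost. For large $R$, the alternatives with $\bG$ therefore hold in both (S$+$) and (S$-$).

\emph{Step 4: coupling on the boundary.} We apply Lemma \ref{lem:coupling} to $\bG$. Maximality gives $\diag(X_0,-Y_0)\le D^2(3\alpha|\zeta-\zeta'|^2)$. The last row of $\Sigma^\partial_\theta$ vanishes, so the trace term in $\Delta$ is at most $C\alpha|\bar x-\bar y|^2$. Equality holds in \eqref{eq:exact} at $(\bar\zeta,\bar\zeta',0,0)$. Together with \eqref{eq:shift}, this gives on $Z$
\begin{align*}
\cD(z,z')&\le3\alpha|z_\pa-z_\pa'|^2+C\sqrt\alpha\,|z_q-z_q'|+3\eta(z_q+z_q')-N_1(z_q-z_q')-6\eta(z_q+z_q')\\
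&\le3\alpha|z-z'|^2+C\sqrt\alpha\,|z_q-z'_q| .
\end{align*}
By (W) and \eqref{eq:coupling},
\[
2c\le C\alpha|\bar x-\bar y|^2+C\sqrt\alpha\,|\bar x-\bar y|+o(1).
\]
This contradicts \eqref{eq:Nconv}.
\end{proof}

\subsection{Points of type (D)}\label{sec:D}

\begin{proposition}\label{prop:D}
The point $x_0$ is not an admissible point of type \textup{(D)}.
\end{proposition}

\begin{proof}
Assume (W) and (D) at $x_0=0$. By (D2), we can fix $r$ so small that
\begin{equation}\label{eq:rchoice}
\int_{|z|\le r}z_q\dd\mu^\partial_{\theta,x}\le\frac{c_0}{16}
\end{equation}
for all $\theta$ and $x\in\Gamma\cap O$. We will choose a large $\Lambda\ge1$, a small $\kappa\in(0,1)$ and a large $k$, in this order. The constants $C$ do not depend on them. We write $o(1)$ for errors that vanish as $k\to\infty$, and $o_\delta(1)$ for errors that vanish as $\delta\to0$ with $k$ fixed. Since $\Sigma^\partial=0$, we omit the matrix argument of $\bG_\theta$.

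\emph{Step 1: choice of the scale.} The function $A$ is nonincreasing and $\ell\mapsto\ell A(\ell)$ is strictly increasing, so both are continuous. By (D3), $\ell A(\ell)\to0$ as $\ell\to0$. For large $k$, define $\ell_k,K_k,L_k$ by
\[
\ell_kA(\ell_k)=2^{-k},\qquad K_k=\frac\kappa{\ell_k},\qquad L_k=\frac{\kappa2^k}\Lambda=\frac{K_k}{\Lambda A(\ell_k)}\le K_k .
\]
The integral of $1/(\ell A(\ell))$ over $[\ell_{k+1},\ell_k]$ is at most $2^{k+1}\ell_k$. Thus (D3) gives $\sum_kL_k\ell_k=\infty$. Let
\[
P_k=L_k\Big(\sqrt{|x-y|^2+\ell_k^2}-\ell_k\Big)+K_kR_{\ell_k}(\iota d,w),\qquad m_k=\max_{Q\times Q}(W-P_k)\ge M .
\]
We have $L_k=2L_{k-1}$, $K_k\ge2K_{k-1}$ and $\ell_k\le\ell_{k-1}$. Hence $P_k\ge2P_{k-1}$, and every maximizer $(\bar x,\bar y)$ of $W-P_k$ satisfies
\[
P_k(\bar x,\bar y)\le2(m_{k-1}-m_k).
\]
The right-hand side is summable in $k$. So $P_k(\bar x,\bar y)\le L_k\ell_k/4$ for infinitely many $k$, which implies $|\bar x-\bar y|\le\frac34\ell_k$. We consider only such $k$ and drop the index from $\ell,K,L$. As $k\to\infty$, we have $\bar x,\bar y\to0$ and $W(\bar x,\bar y)\to M$.

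\emph{Step 2: tilted penalizations.} For $\tau\in[-1,1]$ and $\delta\ge0$, let
\[
P^{\tau,\delta}=L\Big(\sqrt{|x-y|^2+\ell^2}-\ell\Big)+KR_\ell(\iota d+\delta,\,w+\tau\ell\delta)+\kappa\big(|x-\bar x|^2+|y-\bar y|^2\big).
\]
These functions are smooth for $\delta>0$. As $\delta\to0$, they converge uniformly to $P^0=P^{\tau,0}$, which does not depend on $\tau$. The only maximizer of $W-P^0$ is $(\bar x,\bar y)$.

For each $\tau$ and $\delta>0$, apply Lemma \ref{lem:opt} to $P^{\tau,\delta}$, with $j$ so large that the change of the optimizers and the $C^2$ error are at most $\delta$. We obtain points $x,y$ and jets $(p,X)$, $(p',Y)$, all depending on $\tau$ and $\delta$. As $\delta\to0$,
\begin{equation}\label{eq:Dconv}
x\to\bar x,\qquad y\to\bar y,\qquad u(x)\to u(\bar x),\qquad v(y)\to v(\bar y).
\end{equation}
Both $p_\pa$ and $p'_\pa$ tend to $L(\bar x_\pa-\bar y_\pa)(|\bar x-\bar y|^2+\ell^2)^{-1/2}$. For small $\delta$, we have $|x-y|<\ell$.

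Put $N(\tau)=K\tau/\sqrt{1+\tau^2}$. The derivative of $KR_\ell(\iota d+\delta,w+\tau\ell\delta)$ in $w$ equals $N(\varrho)$, where
\[
\varrho=\frac{w+\tau\ell\delta}{\ell(\iota d+\delta)}.
\]
Since $|\tau|\ell\le1$, we have $\varrho\le\tau$ if $s=0$, and $\varrho\ge\tau$ if $t=0$. Using $\partial_dR_\ell\le0$ and the sign of $w$, we conclude that
\begin{equation}\label{eq:tilt}
p_q\le N(\tau)+o_\delta(1)\quad\text{if }s=0,\qquad p'_q\ge N(\tau)-o_\delta(1)\quad\text{if }t=0 .
\end{equation}
If $s=0$, then maximality in $x$ and \eqref{eq:norm} give, for $|z|\le r$, $z_q\ge0$ and small $\delta$,
\begin{equation}\label{eq:small}
u(x+z)-u(x)-\ip{p_\pa}{z_\pa}\le2L[z]_\ell+4Kz_q+2|z|^2 .
\end{equation}
If $t=0$, the same bound holds with $-v,y,-p'_\pa$ in place of $u,x,p_\pa$.

Let $T^+$ be the set of $\tau\in[-1,1]$ such that, along some sequence $\delta\to0$, the alternative with $\bG$ holds in (S$+$) for the jet $(p,X)$. Define $T^-$ in the same way with (S$-$) and $(p',Y)$.

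\emph{Step 3: $T^+\cup T^-=[-1,1]$.} Otherwise, for some $\tau$ and all small $\delta$, the alternatives with $\bH$ hold in both (S$+$) and (S$-$). In \eqref{eq:R}, with $\gamma=\tau\ell\delta$, we have $\varpi\ge\iota\ell d$ and $|w|\le|w+\gamma|+\ell\delta\le2\varpi$. Hence the number $a$ in (D1) satisfies $a\le3\varpi$. Moreover, if $\iota=1$, then $[\ell z_q]_\varpi\le\ell[z_q]_s$ and $[\ell z'_q]_\varpi\le\ell[z'_q]_t$. By (D1), the right-hand side of \eqref{eq:R} is therefore at most $C\ell$.

The Hessian of the first term of $P^{\tau,\delta}$ with respect to $x-y$ is at most $(L/\ell)I$. Altogether,
\[
\hA_\theta P^{\tau,\delta}\le C(L\ell+K\ell+\kappa)\le C\kappa .
\]
Also $|p-p'|\le2K\ell+o_\delta(1)$ and $|p||x-y|\le CK\ell$. Lemma \ref{lem:coupling} gives $2c\le C\kappa+o(1)+o_\delta(1)$. This is false for small $\kappa$, large $k$ and small $\delta$.

\emph{Step 4: $-1\notin T^+$ and $1\notin T^-$.} Let $\tau=-1$ and $s=0$. By \eqref{eq:small}, \eqref{eq:rchoice} and $|p_\pa|\le L+o_\delta(1)$, for all $\theta$,
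\[
\bG_\theta[u]\big(x,(p_\pa,0)\big)\le C\big(1+LA(\ell)\big)+\frac{c_0K}4=C+\frac{CK}\Lambda+\frac{c_0K}4 .
\]
Fix $\Lambda\ge4C/c_0$. By \eqref{eq:tilt} and obliqueness,
\[
\bG_\theta[u](x,p)\le C+\frac{c_0K}2-\frac{c_0K}{\sqrt2}+o_\delta(1).
\]
This is negative for large $k$, so $-1\notin T^+$. The symmetric lower bound for $v$, with one $\theta$ of finite cost, shows that $1\notin T^-$.

\emph{Step 5: coupling two different tilts.} By Steps 3 and 4, the sets $T^\pm$ are nonempty and cover $[-1,1]$. Their closures therefore intersect, and there are $\tau\in T^+$ and $\tau'\in T^-$ with $|N(\tau)-N(\tau')|\le\kappa$. Take $x$ and $p$ along the sequence that belongs to $\tau$. Take $y$ and $p'$ along the sequence that belongs to $\tau'$. Both points lie in $\Gamma$.

By \eqref{eq:tilt}, we may raise $p_q$ to $N(\tau)+\kappa$ and lower $p_q'$ to $N(\tau')-\kappa$. The modified pairs are still jets, and the inequalities for $\bG$ persist by obliqueness. Now
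\[
|p_q|\le2K,\qquad|p_q-p'_q|\le3\kappa,\qquad|p-p'|+|p||x-y|\le C\kappa .
\]
We apply Lemma \ref{lem:coupling} to $\bG$. It remains to bound $\int_Z\cD\dd\pi^\partial_{\theta,x,y}$.

Let $r'\in(0,r)$. Where $|z|,|z'|\le r'$, we use \eqref{eq:small} and its analogue for $v$. They give
\[
\cD\le C_k\big(|z|^2+z_q+|z'|^2+z'_q\big)
\]
with $C_k$ independent of $\delta$. The integral of this bound over that region tends to $0$ as $r'\to0$, uniformly in $\theta$ and $\delta$. This follows from (D2) and from $\int_{|z|\le r'}|z|^2\dd\mu^\partial_{\theta,x}\le r'A(r')$.

The rest of $Z$ has mass at most $C/r'^2$. By \eqref{eq:Dconv}, the pair $(x,y)$ maximizes $W-P^0$ up to an error $o_\delta(1)$. Since $s=t=0$ and $R_\ell(\iota d,w)\le|w|$, on this region
\begin{align*}
\cD&\le\frac{2L}\ell|z-z'|^2+\kappa\big(|z|^2+|z'|^2\big)+K|z_q-z_q'|-p_qz_q+p'_qz'_q+o_\delta(1)\\
&\le\frac{2L}\ell|z-z'|^2+\kappa\big(|z|^2+|z'|^2\big)+3K|z_q-z_q'|+3\kappa z_q'+o_\delta(1).
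\end{align*}
By (W) and $|x-y|<\ell$, the integral over this region is at most $C(L\ell+K\ell+\kappa)+o_\delta(1)/r'^2$. Let $\delta\to0$ and then $r'\to0$. We obtain $2c\le C\kappa+o(1)$, which is false for small $\kappa$ and large $k$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Since $u,v\in o(V)$, the function $w_\eps$ has compact superlevel sets and attains its maximum. Part (a) follows from Propositions \ref{prop:int}, \ref{prop:N} and \ref{prop:D}.

For part (b), note that $\partial_0E$ is closed in $E$, so $\widetilde K$ is compact. We have
\[
u-v=w_\eps+\eps S_\eps,\qquad S_\eps=\frac{V-u}{1-\eps}+\frac{V-v}{1+\eps},\qquad\sup_KS_\eps^++\sup_ES_\eps^-\le C_K .
\]
If $\max w_\eps\le0$, then $\sup_K(u-v)\le\eps C_K$. Otherwise, by (a), a maximizer $z$ lies in $\widetilde K$, and
\[
\sup_K\,(u-v)\le w_\eps(z)+\eps\sup_KS_\eps\le u(z)-v(z)+\eps C_K .
\]
This proves \eqref{eq:main}. Letting $\eps\to0$ shows that $u\le v$ on $\partial_0E$ implies $u\le v$ on $E$.

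If $\lambda=\lambda^\partial=0$, then $u$ plus a constant is again a subsolution. So (a) holds without the sign condition, and the last display applies in all cases. \qed

\appendix

\section{The Jensen perturbation and expansions at the boundary}

The first lemma is a global form of Jensen's lemma, see \cite[Lemma A.3]{CIL92}.

\begin{lemma}\label{lem:jensen}
Let $F\colon\R^m\to\R$ be semiconvex with $F(\xi)/|\xi|\to-\infty$ as $|\xi|\to\infty$, and let $\mathcal N$ be a null set. For almost every $p$, the function $F-\ip p\cdot$ attains its maximum, and only at points outside $\mathcal N$.
\end{lemma}

\begin{proof}
Maximizers exist for every $p$. Let $F+\frac C2|\cdot|^2$ be convex, and let $\xi_i$ maximize $F-\ip{p_i}\cdot$ for $i=1,2$. Then, for all $h$,
\[
-\tfrac C2|h|^2\le F(\xi_i+h)-F(\xi_i)-\ip{p_i}h\le0 .
\]
Combining these bounds gives $\ip{p_1-p_2}h\le\frac C2(|h|^2+|\xi_1-\xi_2|^2)$. With $h=(p_1-p_2)/C$, we get $|p_1-p_2|\le C|\xi_1-\xi_2|$. Thus the slope is a Lipschitz function of the maximizer, and it maps null sets to null sets.
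\end{proof}

The second lemma turns a one-sided bound along a normal segment into a second-order expansion in all variables. It requires no continuity in the normal variable.

\begin{lemma}\label{lem:alex}
Let $U\colon\R^m\times[0,\delta]\to\R$ be such that $U(\cdot,s)$ is semiconvex, with a constant independent of $s$. Then almost every $\zeta$ has the following two properties. First, $U(\cdot,0)$ is twice differentiable at $\zeta$, with gradient $p$ and Hessian $X$. Second, if $U(\zeta,s)\le U(\zeta,0)+Ns$ on $[0,\delta]$ and $N'>N$, then
\[
U(\zeta+h,s)\le U(\zeta,0)+\ip ph+\tfrac12\ip{Xh}h+N's+o(|h|^2)
\]
as $h\to0$, uniformly in $s\in[0,\delta]$.
\end{lemma}

\begin{proof}
For rational $b$, the set
\[
S_b=\{\zeta:U(\zeta,s)\le U(\zeta,0)+bs\text{ for all }s\in[0,\delta]\}
\]
is closed. By the theorems of Alexandrov and Lebesgue, almost every $\zeta$ is a point of twice differentiability of $U(\cdot,0)$ and a density point of each $S_b$ that contains it.

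Fix such a $\zeta$ and a rational $b\in(N,N')$, so that $\zeta\in S_b$. For each $\kappa>0$ and all sufficiently small $h\neq0$, the set $S_b$ fills more than half of the ball $B_{\kappa|h|}(\zeta+h)$. Hence there is $k=o(|h|)$ such that both $\zeta+h+k$ and $\zeta+h-k$ lie in $S_b$. By semiconvexity,
\begin{align*}
U(\zeta+h,s)&\le\tfrac12U(\zeta+h+k,s)+\tfrac12U(\zeta+h-k,s)+C|k|^2\\
&\le\tfrac12U(\zeta+h+k,0)+\tfrac12U(\zeta+h-k,0)+bs+C|k|^2 .
\end{align*}
Inserting the second-order expansion of $U(\cdot,0)$ at $\zeta$ completes the proof.
\end{proof}

\end{document}
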